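\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\eop}{\hfill \hbox{\rule{6pt}{6pt}}}

\begin{document}

\title{On the strong subadditivity of Tsallis hypoentropies for $q\geq 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Furuichi, Mitroi-Symeonidis and Symeonidis proved in 2014
that the Tsallis hypoentropy, normalized by $h(\lambda,q)=\lambda^{1-q}$, is
strongly subadditive for $1\leq q\leq 2$. Their argument passes through
conditional hypoentropies, chain rules, Jensen's inequality and the
monotonicity in the level $\lambda$. This note gives a short direct proof. It
sums a single inequality between four numbers, which follows from the
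monotonicity of one function of one variable. The proof applies to random
variables with finitely many values, for every $\lambda>0$, every $q\geq 1$
and every positive normalization. In this range it also determines the cases
of equality.

\vspace{3mm}

\section{Preliminaries}

All random variables in this note take finitely many values. The values of
$X$, $Y$ and $Z$ are written $x_i$, $y_j$ and $z_k$, and $p(x_i)$,
$p(x_i,y_j)$, $p(y_j|x_i)$, etc.\ stand for the corresponding marginal, joint
and conditional probabilities. A pair or a triple of random variables is
regarded as a single random variable. For $x>0$ we put
$\ln_q x\equiv\frac{x^{1-q}-1}{1-q}$ if $q\neq 1$, and $\ln_1x\equiv\log x$.

Two deformations of Shannon's entropy \cite{Sha1948} concern us. The first is
the \emph{hypoentropy}, proposed by Ferreri \cite{Fer1980} in 1980. The second
is the entropy
\begin{equation*}
T_q(X)\equiv\sum_{i:\,p(x_i)>0}p(x_i)\ln_q\frac{1}{p(x_i)},
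\end{equation*}
which Tsallis \cite{Tsa1988} brought into statistical mechanics in 1988. In
2014 Furuichi, Mitroi-Symeonidis and Symeonidis combined the two.

\begin{Def}[\protect\cite{FMS2014}]
Let $\lambda>0$, $q\geq 0$ and $h(\lambda,q)>0$. The \emph{Tsallis
hypoentropy} of $X$ at the level $\lambda$ is
\begin{equation}
H_{\lambda,q}(X)\equiv\frac{h(\lambda,q)}{\lambda}\left\{-(1+\lambda)
\ln_q\frac{1}{1+\lambda}+\sum_i(1+\lambda p(x_i))
\ln_q\frac{1}{1+\lambda p(x_i)}\right\}.  \label{def}
\end{equation}
\end{Def}

Two limit conditions are imposed on $h$ in \cite{FMS2014}, but we shall need
only its positivity. For the choice $h(\lambda,q)=\lambda^{1-q}$, the case
$q=1$ is Ferreri's hypoentropy, and $H_{\lambda,q}(X)\to T_q(X)$ as
$\lambda\to\infty$ for each $q>0$.

For $q\geq 1$, the subadditivity of $T_q$ goes back to Dar\'{o}czy
\cite{Dar1970} in 1970, and its strong subadditivity was proved by Furuichi
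\cite{Fu2006} in 2006. Furuichi's method combines a chain rule, the bound
$p^q\leq p$ and Jensen's inequality. It was adapted in
\cite[Theorem 4.7]{FMS2014} to show that $H_{\lambda,q}$ is strongly
subadditive when $h(\lambda,q)=\lambda^{1-q}$ and $1\leq q\leq 2$. We know of
no other earlier proof of that theorem. Since conditioning changes the level
of a hypoentropy, the adaptation has to compare different levels. This is done
in \cite[Lemma 4.3]{FMS2014} by means of a mixed derivative of third order,
whose sign changes at $q=2$.

The proof below stays at one level $\lambda$ and uses no result of
\cite{FMS2014}. It consists of Lemma \ref{lem} and the few lines which follow
Theorem \ref{main}. Three of its ingredients have antecedents. The use of
$\log t\geq 1-1/t$ is classical for Shannon's entropy. The inequality
(\ref{four}) is a variant, with an error term, of the fact behind the rule
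that an increasing concave function of a monotone submodular function is
submodular (see \cite[Section 2.6]{Top1998}). Finally, a passage to weights
which depend on only two of the three systems occurs, for the Tsallis entropy,
in the work of Petz and Virosztek \cite[Theorem 3]{PV}. There it rests on an
algebraic identity for the $q$-logarithm of a quotient.

\section{Tsallis hypoentropy as a mean value}

We fix $\lambda$ and $q$, and set
\begin{equation*}
\varphi(x)\equiv-(1+\lambda x)\ln_q\frac{1}{1+\lambda x}\qquad(0\leq x\leq 1).
\end{equation*}
Explicitly, $\varphi(x)=\frac{(1+\lambda x)^q-(1+\lambda x)}{q-1}$ for
$q\neq 1$, and $\varphi(x)=(1+\lambda x)\log(1+\lambda x)$ for $q=1$. In both
cases
\begin{equation}
\varphi(0)=0,\qquad\varphi''(x)=q\lambda^2(1+\lambda x)^{q-2}.  \label{phi}
\end{equation}
With $\psi(x)\equiv\varphi(x)/x$ for $0<x\leq 1$, Eq.(\ref{def}) reads
\begin{equation}
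H_{\lambda,q}(X)=\frac{h(\lambda,q)}{\lambda}\left\{\psi(1)
-\sum_{i:\,p(x_i)>0}p(x_i)\,\psi(p(x_i))\right\}.  \label{mean}
\end{equation}
Only one property of $\psi$ will be used.

\begin{Lem}
\label{lem} For $\lambda>0$ and $q\geq 1$, the function $w(x)\equiv x\psi'(x)$
is positive and strictly increasing on $(0,1]$.
\end{Lem}

\textit{Proof:} Since $\varphi(0)=0$, we have
$\psi(x)=\int_0^1\varphi'(tx)\,dt$. Hence
\begin{equation}
w(x)=\int_0^1 tx\,\varphi''(tx)\,dt
=q\lambda\int_0^1\frac{\lambda tx}{1+\lambda tx}\,(1+\lambda tx)^{q-1}\,dt.
\label{w}
\end{equation}
For $t>0$ both factors of the last integrand are positive. As functions of
$x$, the first is strictly increasing and the second is nondecreasing. \eop

\section{The strong subadditivity and its consequences}

We can now prove the main result, which contains
\cite[Theorem 4.7]{FMS2014}.

\begin{The}
\label{main} For $\lambda>0$, $q\geq 1$ and any $h(\lambda,q)>0$, we have
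\begin{equation}
H_{\lambda,q}(X,Y,Z)+H_{\lambda,q}(Z)\leq
H_{\lambda,q}(X,Z)+H_{\lambda,q}(Y,Z).  \label{ssa}
\end{equation}
\end{The}

\textit{Proof:} All sums below are restricted to the triples $(i,j,k)$ with
$p(x_i,y_j,z_k)>0$. For such a triple we abbreviate
\begin{equation*}
a=p(x_i,y_j,z_k),\qquad b=p(x_i,z_k),\qquad c=p(y_j,z_k),\qquad d=p(z_k),
\end{equation*}
so that $b$ and $c$ lie in $[a,d]\subset(0,1]$. By Eq.(\ref{mean}), the right
hand side of (\ref{ssa}) minus the left hand side equals
$\frac{h(\lambda,q)}{\lambda}\Delta$, where
\begin{equation*}
\Delta\equiv\sum_{i,j,k}a\left\{\psi(a)+\psi(d)-\psi(b)-\psi(c)\right\}.
\end{equation*}

The function $g(x)\equiv\psi(x)-w(c)\log x$ has the derivative
$(w(x)-w(c))/x$. By Lemma \ref{lem}, it decreases to the left of $c$ and
increases to the right of $c$. Therefore
\begin{equation}
g(c)\leq\min\{g(a),g(d)\},\qquad g(b)\leq\max\{g(a),g(d)\}.  \label{minmax}
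\end{equation}
Adding these gives $g(b)+g(c)\leq g(a)+g(d)$. Together with $w(c)>0$ and
$\log t\geq 1-1/t$, this yields
\begin{equation}
\psi(a)+\psi(d)-\psi(b)-\psi(c)\geq w(c)\log\frac{ad}{bc}
\geq w(c)\left(1-\frac{bc}{ad}\right).  \label{four}
\end{equation}
We multiply by $a$ and sum. For fixed $j$ and $k$, the numbers $c$ and $d$ do
not depend on $i$, while $\sum_i a=c$ and $\sum_i b\leq d$. Thus
\begin{equation*}
\Delta\geq\sum_{j,k}w(c)\left(\sum_i a-\frac{c}{d}\sum_i b\right)\geq 0.
\end{equation*}
\eop

\medskip
The cases of equality can be read off from the same lines.

\begin{Prop}
\label{equality} Let $\lambda>0$, $q\geq 1$ and $h(\lambda,q)>0$. Equality
holds in (\ref{ssa}) if and only if, for each $k$ with $p(z_k)>0$, at least
one of $X$ and $Y$ is almost surely constant on the event $Z=z_k$.
\end{Prop}

\textit{Proof:} Suppose that $\Delta=0$. Given $k$ with $p(z_k)>0$, choose $i$
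and $j$ with $a>0$. For this triple all the inequalities in (\ref{minmax}) and
(\ref{four}) must be equalities. The last of them gives $ad=bc$. Since $c$ is
the only minimum point of $g$, the first of them gives $c=d$ or $c=a$, and in
the latter case $b=d$. Hence $p(y_j|z_k)=1$ or $p(x_i|z_k)=1$.

Conversely, under the stated condition every triple with $a>0$ satisfies
$(b,c)=(a,d)$ or $(b,c)=(d,a)$, so that every term of $\Delta$ vanishes. \eop

\begin{Cor}
\label{sub} For $\lambda>0$, $q\geq 1$ and any $h(\lambda,q)>0$, we have
\begin{equation*}
H_{\lambda,q}(X,Y)\leq H_{\lambda,q}(X)+H_{\lambda,q}(Y),
\end{equation*}
with equality if and only if $X$ or $Y$ is almost surely constant.
\end{Cor}

\textit{Proof:} Apply Theorem \ref{main} and Proposition \ref{equality} to a
constant $Z$, for which $H_{\lambda,q}(Z)=0$. \eop

\medskip
We next recover the conditional forms of these inequalities, including
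\cite[Theorem 4.4]{FMS2014}.

\begin{Def}[\protect\cite{FMS2014}]
For $p(x_i)>0$, let $H_{\lambda p(x_i),q}(Y|x_i)$ be the quantity (\ref{def})
for the distribution $p(\cdot|x_i)$ at the level $\lambda p(x_i)$. The
\emph{Tsallis conditional hypoentropy} is
\begin{equation*}
H_{\lambda,q}(Y|X)\equiv\sum_{i:\,p(x_i)>0}p(x_i)^q
H_{\lambda p(x_i),q}(Y|x_i).
\end{equation*}
\end{Def}

\begin{Cor}
Let $h(\lambda,q)=\lambda^{1-q}$. For $\lambda>0$ and $q\geq 1$, we have
\begin{equation*}
H_{\lambda,q}(Y|X)\leq H_{\lambda,q}(Y)\qquad\text{and}\qquad
H_{\lambda,q}(X|Y,Z)\leq H_{\lambda,q}(X|Z).
\end{equation*}
\end{Cor}

\textit{Proof:} For this $h$, the factor in front of Eq.(\ref{def}) at the
level $\lambda p(x_i)$ is $(\lambda p(x_i))^{-q}$, so that
\begin{equation*}
p(x_i)^qH_{\lambda p(x_i),q}(Y|x_i)
=\lambda^{-q}\left\{\varphi(p(x_i))-\sum_j\varphi(p(x_i,y_j))\right\}.
\end{equation*}
Summation over $i$ gives the chain rule
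$H_{\lambda,q}(Y|X)=H_{\lambda,q}(X,Y)-H_{\lambda,q}(X)$ of \cite{FMS2014}. It
is valid for any two random variables, and it turns the two claims into
Corollary \ref{sub} and Theorem \ref{main}, respectively. \eop

\begin{Rem}
Theorem \ref{main} remains true for $0<q<1$, provided that
$\lambda\leq\frac{1}{1-q}$. Indeed, Eq.(\ref{phi}) then gives
\begin{equation*}
\frac{d}{du}\left\{u\varphi''(u)\right\}
=q\lambda^2(1+\lambda u)^{q-3}\left\{1-(1-q)\lambda u\right\}>0
\qquad(0\leq u<1).
\end{equation*}
By the first equality in (\ref{w}), $w$ is again positive and strictly
increasing, and the proof applies unchanged.

For each $0<q<1$ some bound on $\lambda$ is necessary, although we do not
claim that this one is optimal. If $X$ and $Y$ are independent and uniform on
two points, then
\begin{equation*}
T_q(X,Y)-T_q(X)-T_q(Y)=\frac{(2^{1-q}-1)^2}{1-q}>0.
\end{equation*}
Hence (\ref{ssa}) fails for constant $Z$ and all large $\lambda$ when
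$h(\lambda,q)=\lambda^{1-q}$. It then fails for every positive $h$, because
$\Delta$ does not involve $h$.
\end{Rem}

\section{Concluding remarks}

We obtained the strong subadditivity of $H_{\lambda,q}$ for $\lambda>0$ and
$q\geq 1$ by summing the inequality (\ref{four}). No comparison of levels is
needed, and for this reason the restriction $q\leq 2$ disappears. The
normalization enters only as a positive factor common to the four terms of
(\ref{ssa}). In particular, both subadditivities hold for $q\geq 1$ with
$h(\lambda,q)=(1+\lambda)^{1-q}$, a case left unproved in the last section of
\cite{FMS2014}.

The proof of Theorem \ref{main} shows, more generally, that
$\psi(1)-\sum_{i:\,p(x_i)>0}p(x_i)\psi(p(x_i))$ is strongly subadditive
whenever $\psi$ is differentiable on $(0,1]$ and $x\psi'(x)$ is nonnegative
and nondecreasing. The choice $\psi(x)=-\ln_q\frac{1}{x}$ has
$x\psi'(x)=x^{q-1}$, and gives back the theorem of \cite{Fu2006} on $T_q$ for
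$q\geq 1$. For $\psi=\log$ the function $g$ vanishes identically, and what
remains is the classical proof for Shannon's entropy.

\end{document}
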